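# Estimation of Fisher information using model selection: a sharp threshold for densities vanishing at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper concerns the estimator of Fisher information $I_f$ proposed by Mielniczuk and Wojtyś, in which a Legendre exponential family of dimension at most $K=K(n)$ is selected by BIC and fitted by maximum likelihood. We find exactly when it is consistent in two classes of densities vanishing at the ends of $[0,1]$. It is assumed that $K\to\infty$ and $K^{2a+1}/n\to0$, where $a-1$ is the larger order of vanishing. For the Beta$(a,b)$ density with $a\ge b>2$, the estimator is consistent if and only if $a<2b$. Otherwise it exceeds $I_f$ by an amount of exact order $K^{2a-4b}$. For a density with one interior kink and zeros of order $a-1>1$ at both ends, the threshold is $a=3$ and the order is $K^{2a-6}$. Thus, for such $K$, the estimator tends to infinity at the polynomial density $252x^6(1-x)^2$. It is also inconsistent at all five h4 densities on which it was originally tested. A necessary condition for consistency with all slowly growing dimensions is given under power-type bounds on the density alone.

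**Keywords** Fisher information · Post model selection estimation · Bayes information criterion (BIC) · Information projection · Inconsistency

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $[0,1]$ with finite Fisher information

$$I_f=\int_0^1\frac{[f'(x)]^2}{f(x)}\,dx. \tag{1}$$

Mielniczuk and Wojtyś (2010) estimate $I_f$ by fitting an exponential family chosen by the rule of Schwarz (1978), and averaging the squared fitted score over the sample. For the Legendre system, their Theorem 5 and Corollary 1 give consistency when the dimension is $O(n^{\alpha})$, $\alpha<1/12$, and $f$ is regular enough. Their condition (27) forces $\log f$ to be bounded. Their simulations, however, include Beta and h4 densities, which vanish at both endpoints. This raises the question of whether boundedness of $\log f$ is only a convenience of the proof.

Earlier work does not decide this. The bounds of Barron and Sheu (1991), on which Theorem 5 rests, also require a bounded log-density. Borwein and Lewis (1991) prove $L^1$ convergence of maximum entropy approximations without positivity, but this gives no control of their scores. Convergence of scores in exponential families was obtained by Sriperumbudur et al. (2017) for fits by score matching. Lewis et al. (2025) found minimax rates of score estimation for log-concave densities, including those with Beta-type tails. Neither of the last two results concerns the likelihood fit considered here.

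We show that the answer depends on a comparison of two exponents. Suppose that $f$ behaves like $x^{a-1}$ at zero, and that its Kullback–Leibler distance from the $m$-dimensional family is of order $m^{-d}$. In the two classes defined in Sect. 2.2, and for dimensions $m\to\infty$ with $m^{2a+1}/n\to0$, the estimator is consistent if and only if $a<d$. For $a\ge d$ its error is positive and of exact order $m^{2(a-d)}$. The error is a bias, so slower growth of the dimension does not remove it.

The reason is that the likelihood gives little weight to a thin tail. The fit improves its resolution at a distant singularity by letting its logarithm fall to about $-m^{2a-2-d}$ somewhere in the tail. This costs little likelihood but produces a very large score.

The proof uses the invariance of polynomials under dilations, which yields an identity of the type introduced by Pohozaev (1965). It also uses two classical devices from the theory of orthogonal polynomials: polynomial majorants and Cauchy transforms of orthogonal functions (cf. Szegő 1975).

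Section 2 defines the estimator and the densities and collects facts on polynomials. The results and their proofs are in Sect. 3. Section 4 applies them to particular distributions.

## 2 Preliminaries

### 2.1 Exponential family and the estimator

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. The family $\mathcal M_m$ generated by the first $m$ Legendre polynomials consists of the densities $e^p$ on $[0,1]$ with $p\in\mathcal P_m$. The information projection of a bounded density $\tilde f$ onto $\mathcal M_m$ is the unique $e^p\in\mathcal M_m$ such that

$$\int q\,e^p=\int q\tilde f,\qquad q\in\mathcal P_m. \tag{2}$$

Write $\mathbb P_nq=n^{-1}\sum_iq(X_i)$. The maximum likelihood estimator $e^{\hat p_m}$ solves (2) with $\mathbb P_nq$ on the right-hand side. Put

$$\hat I^m=\mathbb P_n(\hat p_m')^2,\qquad \mathcal L_m=n\,\mathbb P_n\hat p_m. \tag{3}$$

Let $\tilde S$ be the smallest maximizer of $\mathcal L_m-\frac12m\log n$ over $0\le m\le K$. The estimator of Mielniczuk and Wojtyś is $\hat I_f=\hat I^{\tilde S}$.

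### 2.2 Densities under consideration

We consider densities

$$f(x)=x^{a-1}(1-x)^{b-1}e^{h(x)},\qquad a\ge b>2, \tag{4}$$

of two kinds. Both have $I_f<\infty$.

**(A)** The function $h$ belongs to $C^\infty[0,1]$. We put $d=2b$, $x_0=1$ and $s(x)=x$.

**(B)** We have $a=b$, and $h$ is continuous. For some $x_0\in(0,1)$, $h$ is $C^\infty$ on $[0,x_0]$ and on $[x_0,1]$, with $h'(x_0-)\ne h'(x_0+)$. We put $d=3$ and $s(x)=x(1-x)$.

In both cases $2<d\le 2b\le2a$. We write $\lambda=\log f$ and $\|q\|_f^2=\int q^2f$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$. Positive constants $c,C$ depend only on $f$ and may change from line to line. Inequalities are asserted for large $m$. We set $\delta=m^{-2}$ and fix an integer $N>a+1$.

We also use the functions

$$\rho(y)=\min(y^2,|y|),\qquad \Phi(y)=e^y-1-y,\qquad \Psi(y)=y(e^y-1).$$

They satisfy $\rho/3\le\Phi\le\Psi$ and $\rho(y+z)\le4\rho(y)+4\rho(z)$.

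### 2.3 Polynomial inequalities

The classical inequalities quoted here can be found in DeVore and Lorentz (1993) and Szegő (1975). The substitution $x=\sin^2(t/2)$ identifies $\mathcal P_m$ with the cosine polynomials of degree at most $m$. By Jackson's theorem, an even periodic function with $j$th derivative bounded by $L$ lies within $C_jLm^{-j}$ of such a polynomial in the supremum norm.

Markov's inequality states that $\|q'\|_\infty\le2m^2\|q\|_\infty$ for $q\in\mathcal P_m$. It has the following consequence.

**(M)** If $q\in\mathcal P_{2m}$, then $|q|\ge\|q\|_\infty/2$ on some interval $\Delta\subset[\delta/64,1-\delta/64]$ of length $\delta/32$.

Since $f\ge c\,[x(1-x)]^{a-1}$, it follows from (M) that for $q\in\mathcal P_{2m}$

$$\|q\|_\infty\le Cm^a\|q\|_f, \tag{5}$$

$$\|q\|_\infty\le2\min_{[1/3,2/3]}|q|+Cm^{a-2}\|q'\|_f. \tag{6}$$

For (6), integrate $q'$ from the point of minimum to $\Delta$ and apply the Schwarz inequality.

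The differential equation of the Jacobi polynomials with weight $x^{a-2}(1-x)^{b-2}$ has eigenvalues $j(j+a+b-3)$. Hence for $q\in\mathcal P_m$

$$\|q'\|_f^2\le Cm^2\int\frac{q^2f}{x(1-x)}. \tag{7}$$

The Fejér polynomial $F_k(x)=\sin^2(kt/2)/(k^2\sin^2(t/2))$ has degree $k-1$ and $F_k(0)=1$. It satisfies

- $0\le F_k\le\min(1,(k^2x)^{-1})$ on $[0,1]$;
- $F_k\ge4/\pi^2$ on $[0,k^{-2}]$;
- $F_k\ge1$ on $(-\infty,0]$.

Let $U=F_{\lfloor m/N\rfloor}^N\in\mathcal P_{m-1}$. Then $U(0)=1$, $U(-\delta)\ge1$, and on $[0,1]$

$$c\,1_{[0,\delta]}\le U\le\min\{1,C(1+m^2x)^{-N}\},\qquad \int Uf\le Cm^{-2a}. \tag{8}$$

Let $\mu$ be an integrable function orthogonal to $\mathcal P_{m-1}$, and let $q\in\mathcal P_m$. The polynomial $q-q(-\delta)U/U(-\delta)$ is divisible by $x+\delta$. Chebyshev's inequality gives $|q(-\delta)|\le T_m(1+2\delta)\|q\|_\infty\le4\|q\|_\infty$, where $T_m$ is the Chebyshev polynomial. Therefore

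$$\left|\int\frac{q\mu}{x+\delta}\right|=\left|\frac{q(-\delta)}{U(-\delta)}\int\frac{U\mu}{x+\delta}\right|\le4m^2\|q\|_\infty\int U|\mu|. \tag{9}$$

### 2.4 An approximation of the log-density

Put $\ell(x)=\int_x^1U(y)y^{-1}dy$. Then $\log x+\ell(x)$ belongs to $\mathcal P_m$. Its derivative $(1-U)/x$ lies between $0$ and $\min(Cm^2,1/x)$. By (8),

$$c\log\frac\delta x\le\ell(x)\le\log\frac\delta x+C\quad(x\le\delta),\qquad 0\le\ell(x)\le C(m^2x)^{-N}\quad(x\ge\delta). \tag{10}$$

Let $h_m\in\mathcal P_m$ be the $m$th partial sum of the cosine series of $h(\sin^2(t/2))$. In case (A) the coefficients decay faster than any power. In case (B) they are $O(j^{-2})$, so that

$$\|h_m-h\|_\infty=O(m^{-1}),\qquad \int(h_m-h)^2=O(m^{-3}),\qquad \|h_m'-h'\|_f^2=O(m^{-1}).$$

Define

$$\bar u=(a-1)\ell(x)+(b-1)\ell(1-x)+h_m-h,\qquad \bar p=\lambda+\bar u.$$

Then $\bar p\in\mathcal P_m$ and $\|\bar p\|_\infty\le C\log m$. With $\gamma=1/(2a)$ we have

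$$\int\Psi((1+\gamma)\bar u)f\le Cm^{-d},\qquad \int\frac{\bar u^2f}{s}\le C(m^{-d}+m^{2-2a}),\qquad \|\bar u'\|_f\to0. \tag{11}$$

To check the first bound, note that on $[0,\delta]$ the integrand is at most $C\delta^{a-1}(\delta/x)^{1/2}(1+\log(\delta/x))$, which has integral $O(\delta^a)$. The interval $[1-\delta,1]$ contributes $O(\delta^b)$ in the same way. Between these intervals $\bar u$ is bounded, so the integrand is at most $C\bar u^2f$, and (10) applies. The second bound follows directly from (10). The third uses $\int U^2x^{-2}f\le C\delta^{a-2}$ and its analogue at $1$.

## 3 Main results

**Theorem 1** *Let $f$ satisfy (A) or (B), and let*

$$K\to\infty,\qquad K^{2a+1}/n\to0. \tag{12}$$

*Let $\hat m\le K$ be any deterministic or data-dependent dimension such that $\hat m\xrightarrow{P}\infty$.*

*(i) If $a<d$, then $\hat I^{\hat m}\xrightarrow{P}I_f$.*

*(ii) If $a\ge d$, then there are constants $c,C>0$, depending only on $f$, such that*

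$$P\left(c\,\hat m^{2(a-d)}\le\hat I^{\hat m}-I_f\le C\hat m^{2(a-d)}\right)\to1.$$

The theorem will be deduced from three deterministic lemmas, which are proved after it. In these lemmas $m\to\infty$ along a sequence, and a function $r$ varies along the sequence so that

$$\int rf=0,\qquad \|r\|_\infty\to0,\qquad \|r\|_f=o(m^{-a}). \tag{13}$$

Let $g=e^p$ be the information projection of $(1+r)f$ onto $\mathcal M_m$, and put

$$u=p-\lambda,\qquad v=p-\bar p=u-\bar u,\qquad \nu=g-(1+r)f.$$

Thus $v\in\mathcal P_m$ and

$$\int q\nu=0,\qquad q\in\mathcal P_m. \tag{14}$$

Further, let $E=\Phi(u)f=g-f-uf\ge0$, $D=\int E$ and $D^*=\int\Psi(u)f$. Note that $D=-\int uf$ is the Kullback–Leibler distance $KL(f,g)$.

**Lemma 1** *We have $cm^{-d}\le D\le D^*\le Cm^{-d}$. Moreover,*

$$\int\rho(v)f\le Cm^{-d},\qquad \int urf=o(m^{-d}),\qquad \|s^Nv\|_\infty\le C.$$

Fix a smooth nondecreasing function $\chi_0$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

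$$\chi=\chi_0(s/\delta),\qquad w=1+(x-x_0)\lambda',\qquad G=x_0g(0)+(1-x_0)g(1).$$

In case (A) let $\sigma=0$ and $\psi=(1-x)/(x+\delta)$. In case (B) let $\sigma=1$ and $\psi=(x-x_0)^2/[(x+\delta)(1+\delta-x)]$.

**Lemma 2** *We have $\int\psi\lambda\nu=o(m^{-a}+m^{-d})$ and*

$$G+\int(1-\chi)wuf=\int\chi wE+\sigma D^*+o(m^{-d})+o(m^{-a})(1+\|v'\|_f). \tag{15}$$

**Lemma 3** *We have $\|v'\|_f^2\le Cm^{2(a-d)}+o(1)$. If $a\ge d$, then also $\|v'\|_f^2\ge cm^{2(a-d)}$.*

*Proof of Theorem 1* Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials in $L^2(f)$, and put $r=\sum_{j=1}^{2K}(\mathbb P_n\pi_j)\pi_j$. Then $\int rf=0$ and

$$\mathbb P_nq=\int q(1+r)f,\qquad q\in\mathcal P_{2K}.$$

Since $\mathbb E\|r\|_f^2=2K/n$, (12) and (5) give $K^a\|r\|_f\xrightarrow{P}0$ and $\|r\|_\infty\xrightarrow{P}0$. When $\|r\|_\infty<1$, the estimator $e^{\hat p_m}$ is the information projection of $(1+r)f$ for every $m\le K$, and $\hat I^m=\int(\hat p_m')^2(1+r)f$.

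Every subsequence has a further subsequence along which $\hat m\to\infty$ and (13) holds with $m=\hat m$, almost surely. It is enough to argue along such a subsequence, where the lemmas apply. We have

$$\int p'^2f=I_f+\|u'\|_f^2+2\int u'\lambda'f.$$

Given $\varepsilon>0$, choose $\phi\in C_c^\infty(0,1)$ with $\|\lambda'-\phi/f\|_f\le\varepsilon$. Then

$$\left|\int u'\lambda'f\right|\le\varepsilon\|u'\|_f+\left|\int u\phi'\right|.$$

The last integral tends to zero, because $\int\rho(u)f\le3D\to0$. Hence the cross term is $o(1+\|u'\|_f)$. Using $\|\bar u'\|_f\to0$ and $\|r\|_\infty\to0$, we obtain

$$\hat I^{\hat m}-I_f=(1+o(1))\|v'\|_f^2+o(1).$$

Both assertions now follow from Lemma 3. □

*Proof of Lemma 1* Taking $q=v$ in (14) gives

$$D^*=\int\bar u(e^u-1)f+\int vrf.$$

For all real $y,z$ we have $y(e^z-1)\le\Psi(y)+\Psi(z)$. Indeed, the left side is nonpositive when the signs differ, and otherwise it is at most the value of $\Psi$ at the argument of larger modulus. Take $y=(1+\gamma)\bar u$ and $z=u$. By (11), the first integral above is at most $(D^*+Cm^{-d})/(1+\gamma)$.

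For any function $z$, splitting at $|z|=1$ and using (13) with $a\ge d/2$ gives

$$\left|\int zrf\right|\le\|r\|_f\Big(\int\rho(z)f\Big)^{1/2}+\|r\|_\infty\int\rho(z)f=o\Big(m^{-d}+\int\rho(z)f\Big). \tag{16}$$

By (11), $\int\rho(v)f\le C(D^*+m^{-d})$. As $D^*$ is finite, it follows that $D^*\le Cm^{-d}$ and $\int\rho(v)f\le Cm^{-d}$. Applying (16) to $u$ gives $\int urf=o(m^{-d})$.

Let $\omega=s^N$. Then $\omega v\in\mathcal P_{2m}$ and $\rho(\omega v)\le\omega\rho(v)$. Therefore

$$\int\rho(\omega v)(1-x)^{b-1}\le Cm^{-2b}\ \text{ in case (A)},\qquad \int\rho(\omega v)\le Cm^{-3}\ \text{ in case (B)}.$$

In either case (M) yields $\|\omega v\|_\infty\le C$.

It remains to bound $D$ from below. In case (A), $v$ is bounded on $[1/2,1]$. By (10), $u=v+\bar u\ge1$ on $[1-c\delta,1]$ for a small $c$. Hence $D\ge c\delta^b=cm^{-d}$.

In case (B), $\omega\bar u$ is bounded, and so is $\omega u$. Thus $\omega u^2\le C\rho(u)$. Since $dx=\sqrt s\,dt$ and $f\sqrt s\ge c\omega$,

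$$D\ge c\int_0^\pi(\omega p-\omega\lambda)^2\,dt.$$

Here $\omega p$ is a cosine polynomial of degree at most $2m$. The even periodic function $\omega\lambda$ is continuous and piecewise $C^3$. Its first derivative jumps only at $\pm t_0$, where $t_0\in(0,\pi)$ corresponds to $x_0$. Its cosine coefficients are therefore $\kappa j^{-2}\cos jt_0+O(j^{-3})$ with $\kappa\ne0$. As $\cos^2jt_0+\cos^2(j+1)t_0\ge c$, Parseval's identity gives $D\ge cm^{-3}$. □

*Proof of Lemma 2* We begin with bounds on $g$. Apply (14) to $F_k^N$ with $k=\max(1,\lfloor\tau^{-1/2}/N\rfloor)$, and to its reflection. This gives

$$\int_0^\tau g\le C\tau^a,\qquad \int_{1-\tau}^1g\le C\tau^b,\qquad \delta\le\tau\le1. \tag{17}$$

Lemma 1 and (M) give $\|v\|_\infty\le Cm^{2a}$, so $\|p'\|_\infty\le Cm^{2a+2}$. Since $\int g=1$, also $\|g\|_\infty\le Cm^{2a+2}$. Splitting the integral at a sufficiently large negative power of $m$, we get

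$$\int_0^\tau(1+|\log x|)\,|\nu|\le C\tau^a\log m,\qquad \delta\le\tau\le1. \tag{18}$$

Next, let $\beta=\pm1$. Suppose that $\phi$, which may depend on $m$, is smooth on $(0,1]$ and

$$|\phi^{(j)}(x)|\le C_jx^{-j}(x+\delta)^\beta(1+|\log x|),\qquad j\ge0.$$

We claim that for every $\varepsilon>0$

$$\int\phi\nu=O(m^{-2a-2\beta+\varepsilon}). \tag{19}$$

Take $\tau=m^{-2+\varepsilon'}$ with small $\varepsilon'>0$, and put $\phi_1=\chi_0(x/\tau)\phi$. By (18), $\int(\phi-\phi_1)\nu$ obeys the bound (19).

The $j$th derivative of $\phi_1$ with respect to $t$ is a sum of terms $\phi_1^{(i)}(x)\,x^{(j_1)}(t)\cdots x^{(j_i)}(t)$, with $j_1+\dots+j_i=j$ and all $j_l\ge1$. At least $2i-j$ of these factors equal $x'(t)$, and $|x'(t)|\le\sqrt x$. Since $\phi_1$ vanishes for $x\le\tau$, the derivative is $O(m^3\tau^{-j/2})$. By Jackson's theorem and (14), $\int\phi_1\nu=O(m^{3-j\varepsilon'/2})$ for every $j$. This proves (19). The same statement holds at the endpoint $1$, with $b$ in place of $a$.

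For $\beta=-1$ and $\varepsilon<a-2$, the bound (19) is $o(m^{-a})$.

In case (B) we need one more estimate. Pinsker's inequality and Lemma 1 give $\int|\nu|\le Cm^{-3/2}$. So if $\phi'$ is Lipschitz, uniformly in $m$, Jackson's theorem and (14) give

$$\int\phi\nu=O(m^{-7/2})=o(m^{-d}). \tag{20}$$

Now use a fixed smooth partition of unity which separates the distinct points among $0$, $x_0$ and $1$.

- In case (A), the function $\psi\lambda$ is covered by (19) with $\beta=-1$ at $0$ and with $\beta=1$ at $1$. The latter contribution is $O(m^{-2b-2+\varepsilon})$.
- In case (B), it is covered by (19) with $\beta=-1$ at both ends, and by (20) at $x_0$.

This proves the first assertion of the lemma.

We next show that

$$\int\chi w\nu=-\sigma D^*+o(m^{-a}+m^{-d}). \tag{21}$$

In case (A), $w=b-(a-1)(1-x)/x+(x-1)h'$ is smooth on $(0,1]$, so (19) applies to $\chi w$ with $\beta=-1$.

In case (B), $w-\lambda$ is continuous at $x_0$ and has derivative $(x-x_0)\lambda''$, which is Lipschitz near $x_0$. Hence (19) and (20) apply to $\chi w-\lambda$. Also, by (14) and Lemma 1,

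$$\int\lambda\nu=-\int u\nu=-D^*+\int urf=-D^*+o(m^{-d}).$$

This gives (21).

Finally, $(x-x_0)p'$ belongs to $\mathcal P_m$. Integration by parts, with $((x-x_0)f)'=wf$, gives

$$\int(x-x_0)p'g=G-1,\qquad \int(x-x_0)p'f=-\int uwf-1.$$

Thus (14) yields the exact identity

$$G+\int uwf=\int(x-x_0)p'rf.$$

Since $uf=\nu+rf-E$,

$$\int uwf=\int(1-\chi)wuf+\int\chi w\nu+\int\chi wrf-\int\chi wE.$$

The two integrals containing $r$ are together at most $\|r\|_f(\|p'\|_f+\|w\|_f)=o(m^{-a})(1+\|v'\|_f)$ in modulus. Together with (21), this proves (15). □

*Proof of Lemma 3* Let $M=\|v\|_\infty$ and $Z=\{s\le2\delta\}$. The function $1-\chi$ is supported in $Z$. From (4),

$$c/s-C\le-w\le C/s,$$

and in particular $-w\ge c/s$ on $Z$.

*Upper bound.* We have $u_+f\le2\sqrt{fg}$. Hence, by (17),

$$\int_Z\frac{u_+f}{s}\le2\Big(\int_Zg\Big)^{1/2}\Big(\int_Z\frac f{s^2}\Big)^{1/2}\le Cm^{2-2a}=o(m^{-a}).$$

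In (15) write $-u=|u|-2u_+$, and use $G\ge0$ and $D\le D^*\le Cm^{-d}$. We obtain

$$\int\frac{(1-\chi)|u|f}{s}+\int\frac{\chi E}{s}\le CQ,\qquad Q=m^{-d}+\varepsilon_mm^{-a}(1+\|v'\|_f),$$

for some $\varepsilon_m\to0$, which we may take to be at least $m^{2-a}$. Since $\rho(u)\le|u|$ and $\rho(u)f\le3E$, this and (11) give

$$\int\frac{\rho(v)f}{s}\le CQ. \tag{22}$$

Apply (M) to $v$. In case (A), if $\Delta$ meets $[1/2,1]$, then $M\le C$ by Lemma 1. In all other situations $\int_\Delta f/s\ge c\delta^{a-1}$. Thus (22) implies $M\le C(1+m^{2a-2}Q)$. As $v^2\le(1+M)\rho(v)$,

$$m^2\int\frac{v^2f}{s}\le C(m^2Q+m^{2a}Q^2)\le Cm^{2(a-d)}+o(1)(1+\|v'\|_f)^2.$$

In case (B), by (7), the left side bounds $c\|v'\|_f^2$. In case (A), (7) contains in addition the term $m^2\int_{1/2}^1v^2f/(1-x)$. Here $|v|\le C$, so splitting at $1-\delta$ bounds this term by

$$Cm^2\Big(\delta^{b-1}+\delta^{-1}\int\rho(v)f\Big)\le Cm^{4-2b}=o(1).$$

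After absorbing $o(1)\|v'\|_f^2$, we get in both cases

$$\|v'\|_f^2+m^2\int\frac{v^2f}{s}\le Cm^{2(a-d)}+o(1). \tag{23}$$

*Lower bound.* Let $a\ge d$. By (23), the remainder in (15) is $o(m^{-d})$. Recall that $\|p\|_\infty\le M+C\log m$, and note that $m^{2-2a}\log m=o(m^{-d})$.

Integrating the derivative of $(1-\chi_0(x/\delta))g$, and using (17) and Markov's inequality, we get

$$g(0)\le(Cm^2+\|p'\|_\infty)\int_0^{2\delta}g\le Cm^{2-2a}(M+\log m).$$

In case (B) the same bound holds for $g(1)$. In case (A), $g(1)$ does not enter $G$. Moreover,

$$\left|\int(1-\chi)wuf\right|\le C\int_Z\frac{(\|p\|_\infty+|\lambda|)f}{s}\le Cm^{2-2a}(M+\log m).$$

Since $\sigma D^*\ge0$, (15) gives

$$\int\chi wE\le Cm^{2-2a}M+o(m^{-d}). \tag{24}$$

The function $w$ is continuous at $x_0$, where it equals $b$ in case (A) and $1$ in case (B). So $\chi w\ge1/2$ in a fixed neighbourhood of $x_0$. Outside this neighbourhood, $\psi\ge c/(s+\delta)$ and $|\chi w|\le C/(s+\delta)$. Hence $\chi w\ge1/2-C\psi$ everywhere, and (24) implies

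$$D\le C\int\psi E+Cm^{2-2a}M+o(m^{-d}). \tag{25}$$

Since $E\le\Psi(u)f=u(\nu+rf)$ and $\psi\ge0$,

$$\int\psi E\le\int\psi p\nu-\int\psi\lambda\nu+\int\psi urf. \tag{26}$$

The second term on the right is $o(m^{-d})$ by Lemma 2. For the third, $\psi^2\le Cm^2/s$, so (11) and (23) give $\|\psi u\|_f\le Cm^{a-d}$. By (13) this term is also $o(m^{-d})$.

For the first term, expand $\psi$ in partial fractions. It is a combination, with bounded coefficients, of $1$, $(x+\delta)^{-1}$ and, in case (B) only, $(1+\delta-x)^{-1}$. We have $\int p\nu=0$. By (14) and (8),

$$\int U|\nu|\le\int Ug+\int U(1+r)f=2\int U(1+r)f\le Cm^{-2a}.$$

Thus (9), together with its reflection in case (B), gives

$$\left|\int\psi p\nu\right|\le Cm^{2-2a}(M+\log m).$$

Combining (25), (26) and the lower bound on $D$ in Lemma 1, we obtain $cm^{-d}\le Cm^{2-2a}M+o(m^{-d})$. Therefore

$$M\ge cm^{2a-2-d}\to\infty.$$

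On the other hand, $\min_{[1/3,2/3]}|v|\to0$ by Lemma 1. Inequality (6) now yields $\|v'\|_f\ge cm^{a-d}$. □

We turn to the dimension chosen by the Schwarz rule.

**Corollary 1** *Let $f$ satisfy (A) or (B), and let (12) hold. If $a<d$, then $\hat I_f\xrightarrow{P}I_f$. If $a\ge d$, then*

$$P\left(cK^{2(a-d)}\le\hat I_f-I_f\le CK^{2(a-d)}\right)\to1.$$

*The same is true when the penalty is multiplied by any positive constant.*

*Proof* Take $r$ as in the proof of Theorem 1, and pass to subsequences in the same way. For any $m\to\infty$ with $m\le K$, Lemma 1 gives

$$\frac{\mathcal L_m}{n}=\int\lambda(1+r)f-D+o(m^{-d}),\qquad cm^{-d}\le D\le Cm^{-d}.$$

Put $K'=\min(K,\lfloor n^{1/(d+2)}\rfloor)$. Recall that $\mathcal L_m$ is nondecreasing in $m$. For a small $\kappa>0$ depending only on $f$, we therefore have eventually

$$\mathcal L_{K'}-\mathcal L_m\ge n(K')^{-d}\qquad\text{for all }m\le\kappa K'.$$

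The right side divided by $K'\log n$ tends to infinity. Hence $P(\tilde S>\kappa K')\to1$. If $a\ge d$, then $K'=K$ for large $n$, by (12). It remains to apply Theorem 1 with $\hat m=\tilde S$. □

For the densities of Sect. 2.2, consistency is thus equivalent to the approximation error being $o(m^{-a})$. The last result shows that a condition of this kind is necessary without any assumption on the type or the location of the singularities.

Let $e^{p_m^*}$ be the information projection of $f$ itself, and put

$$D_m=KL(f,e^{p_m^*}),\qquad J_m=\int(p_m^{*\prime})^2f.$$

For fixed $m$, consistency of the maximum likelihood estimator and the law of large numbers give $\hat I^m\xrightarrow{P}J_m$.

**Theorem 2** *Let $a>2$, and let $f$ be any density such that $c\,[x(1-x)]^{a-1}\le f(x)\le Cx^{a-1}$ on $(0,1)$. Then for large $m$*

$$D_{m-1}-D_m\le Cm^{-a}\left(1+J_{m-1}^{1/2}+J_m^{1/2}\right). \tag{27}$$

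*If $D_m$ is not $O(m^{1-a})$, then there are deterministic sequences $m(n)\to\infty$, of arbitrarily slow growth, such that $\hat I^{m(n)}\xrightarrow{P}\infty$.*

*Proof* Inequalities (6), (8) and (9) use only the assumed bounds on $f$. Put $g_m=e^{p_m^*}$, $q=p_m^*-p_{m-1}^*$ and $\mu=g_m-g_{m-1}$. Then $q\mu\ge0$, and $\mu$ is orthogonal to $\mathcal P_{m-1}$. Also $\int qg_{m-1}=-KL(g_{m-1},g_m)\le0$ and $\int U|\mu|\le2\int Uf$. By (2), (9) and (8),

$$D_{m-1}-D_m=\int qg_m\le\int q\mu\le2\int\frac{q\mu}{x+\delta}\le Cm^{2-2a}\|q\|_\infty.$$

Since $\int\rho(p_j^*-\lambda)f\le3D_j\le3D_0$ for every $j$, we have $\int|q|f\le C$. Now (6) gives (27).

The moments of $g_m$ converge to those of $f$, so $g_m\to f$ weakly. We have $D_m=\int f\log f-\int g_m\log g_m\ge0$, and the functional $g\mapsto\int g\log g$ is weakly lower semicontinuous. Hence $D_m\to0$. If $(J_m)$ is bounded, summing (27) gives $D_m=O(m^{1-a})$.

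Otherwise choose $m_1<m_2<\dots$ with $J_{m_j}>j+1$. Choose $n_1<n_2<\dots$, as large as desired, so that $P(\hat I^{m_j}>j)>1-1/j$ for $n\ge n_j$. Then put $m(n)=m_j$ for $n_j\le n<n_{j+1}$. □

*Remark 1* The failure comes from the likelihood fit, since the families themselves approximate the score well. Under (A) or (B), for every polynomial $q$,

$$-2\int q''f-\int q'^2f=I_f-\|q'-\lambda'\|_f^2.$$

The left side is, up to a factor, the score matching criterion of Hyvärinen (2005). By (11), its maximum over $\mathcal P_m$ increases to $I_f$ for all $a\ge b>2$.

*Remark 2* Theorem 1 and Corollary 1 make no claim about lists that violate (12). For $a\le11/2$, condition (12) holds for every increasing list allowed by Mielniczuk and Wojtyś, that is, for $K=O(n^\alpha)$ with $\alpha<1/12$. For larger $a$ it covers the part $\alpha<1/(2a+1)$ of that range. We do not know whether the exponent $1-a$ in Theorem 2 can be replaced by $-a$.

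## 4 Examples

Throughout this section $K$ satisfies (12).

### 4.1 Beta distributions

The Beta$(a,b)$ density with $a\ge b>2$ satisfies (A). Hence $\hat I_f$ is consistent if and only if $a<2b$. This covers the symmetric Beta densities simulated by Mielniczuk and Wojtyś, which lie outside their Theorem 5.

For Beta$(6,3)$ the error stays between two positive constants, with probability tending to one. For Beta$(7,3)$ we have

$$f(x)=252\,x^6(1-x)^2,\qquad I_f=86.4,$$

and $\hat I_f$ tends to infinity at the exact rate $K^2$ whenever $K\to\infty$ and $K=o(n^{1/15})$.

This density is log-concave, and both $f$ and $\sqrt f$ are polynomials. So boundedness of $\log f$ in their Theorem 5 and Corollary 1 cannot be exchanged for smoothness of $f$ or $\sqrt f$, even with log-concavity and a stricter bound on the dimension. Adding a finite moment of the score does not help either. The estimator diverges for Beta$(2b+1,b)$, whose score has finite moments of all orders below $b$.

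### 4.2 The h4 distributions

The h4$(a)$ density is

$$a2^{a-1}\min(x,1-x)^{a-1}=a2^{a-1}\,[x(1-x)]^{a-1}\max(x,1-x)^{1-a}.$$

For $a>2$ it satisfies (B) with $x_0=1/2$. The estimator is consistent for $2<a<3$. At $a=3$ its error stays between two positive constants. For $a>3$ it tends to infinity at the exact rate $K^{2a-6}$.

The simulation study of Mielniczuk and Wojtyś used $a=3,4,5,6,7$, so the estimator is inconsistent at each of these densities. For $a=3,4,5$ this holds over the whole range $K\to\infty$, $K=O(n^\alpha)$, $\alpha<1/12$. These statements are asymptotic and do not conflict with the good performance they report for $K\le10$.
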